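# Small-Step SGD on Wide Two-Layer ReLU Networks Learns Only Halfspaces Distribution-Free Until Effective Time $n^{3/2}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Mausberg showed that Gaussian-initialized logistic SGD on a wide two-layer bias-free ReLU network, run for effective time $B=\eta mT\le12$, learns only constant targets on $\{-1,1\}^n$ under every marginal once $n$ is large. We ask when this process first learns a target that is not a halfspace. Fix an error level $\varepsilon\in(0,1/2)$, let $n$ be large, and let the width and step count exceed constant multiples of $n(1+B)^2$ and $(1+B)^2$. The answer is then $B=\Theta(n^{3/2})$, although the kernel spectrum suggests $n^2$. Below this time, every target learned under every marginal is exactly a halfspace, with unit-margin weights of squared norm $O(B/n)$, and this bound is tight. At time of order $n^{3/2}$ the process already learns targets of threshold degree at least $d$, for each fixed $d$. The lower bound rests on a rigidity theorem for quadratic polynomials that avoid $(-1,1)$ on the cube. It also shows that the largest margin of a non-halfspace has order $n^{-3/4}$ in a family of dot-product kernels that includes the ReLU, Gaussian, and inhomogeneous quadratic kernels.

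**Keywords:** Stochastic gradient descent; distribution-free learning; threshold functions; kernel margin; ReLU networks.

## 1. Introduction

Mausberg (2026) studies the two-layer case of a training process proposed by Feldman et al. (2026). A bias-free ReLU network of width $m$ starts from Gaussian weights and takes $T$ single-example logistic steps of size $\eta$. A target on $X_n=\{-1,1\}^n$ counts as learned if the expected error is at most $\varepsilon$ under every marginal. Mausberg observes that adjacent cube points have almost the same features. Consequently, at effective time $B=\eta mT\le12$, a wide network taking small steps learns only constants when $n$ is large. Whether any representation bound survives when $B$ grows with $n$ is left open there.

We ask what comes after the constants. In particular, how long does the network take to learn anything that a single threshold unit cannot represent?

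The spectrum suggests an answer. Under the uniform marginal, the ReLU kernel has eigenvalues of order $n^{-1}$ on linear functions and $n^{-2}$ on quadratic ones. One would therefore expect halfspaces at time $n$ and the first other targets at time $n^2$.

Our main result is that the second time is $n^{3/2}$. Throughout, $\varepsilon\in(0,1/2)$ is fixed, constants may depend on it, and $n$ is large. We assume $m\ge Cn(1+B)^2$ and $T\ge C(1+B)^2$. Let $\omega(h)$ be the least Euclidean norm of a weight vector that represents $h$ as a halfspace with unit margin, and let it be infinite if $h$ is not a halfspace. For $C\le B\le cn^{3/2}$, Theorem 1 gives
$$
\{h:\omega(h)^2\le cB/n\}\subseteq\{\text{learned targets}\}\subseteq\{h:\omega(h)^2\le CB/n\}. \tag{1}
$$
A learned target thus agrees with a halfspace at every cube point. For $n/c\le B\le cn^{3/2}$, the learned class has dimension complexity exactly $n+1$ and VC dimension $\Theta((B/n)\log n)$ (Corollary 2).

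The range cannot be extended beyond a constant factor. At time $Cn^{3/2}$ the process learns to test whether all input bits are equal. At time $C2^dd^{3/2}n^{3/2}$ it learns a target of threshold degree at least $d$, for any $d<n$ (Theorem 3). So degree one first appears at time $\Theta(n)$, and all higher fixed degrees are reached on the single scale $\Theta(n^{3/2})$.

These targets exploit the kink of ReLU, but the exponent does not depend on it. A second non-halfspace, on about $n^{1/4}$ coordinates, becomes learnable on the same scale using only the kernel's terms of degree at most two. Among targets that depend on at most $s\ge2$ coordinates, the first non-halfspace appears at time $\Theta(\max\{n^2/s^2,n^{3/2}\})$ (Proposition 5). The spectral prediction is therefore correct for bounded $s$ and fails as $s$ grows.

The main difficulty is the second inclusion in (1). We show that a learned target is the sign of a quadratic polynomial in $O(B/n)$ variables. Bounding the quadratic part pointwise and discarding it works only up to time $n^{4/3}$. Beyond that time we use the fact that the polynomial avoids an interval around zero at every vertex. Theorem 4 shows that this gap forces a weakly curved decision boundary to cut the cube exactly as a hyperplane does.

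### 1.1. Related work

**Distribution-free learning by SGD.** The process, the effective time, and the adjacent-point obstruction are taken from Mausberg (2026). Our Lemma 7 adapts Lemmas 8–10 of that paper to unbounded $B$. Its anti-concentration argument needs bounded $B$, and we replace that argument with marginals whose labels are unbalanced. Daniely et al. (2014) use a similar imbalance on nearby sets to defeat surrogate-loss minimization.

Chen et al. (2026) answer the general question of Feldman et al. in the negative with networks of growing depth. Barzilai (2026) obtains a separation for a shallow network with a different, two-stage algorithm. Those works construct learnable classes of large dimension, whereas we determine the class learned by given schedules.

**Early linearity and spectra.** Nakkiran et al. (2019) observe that networks behave like linear classifiers early in training. Hu et al. (2020) prove such a statement for the squared loss, up to time of order $n\log n$ in their normalization. They assume that the inputs are linear images of independent subgaussian coordinates. The order in which kernel methods learn polynomial degrees under uniform inputs is studied by Yang and Salman (2019) and Ghorbani et al. (2021). These results concern average error under a given marginal and do not identify the targets learned under all marginals.

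**Kernel margins.** That a kernel margin suffices for learning is well known (Daniely, 2017; Ji and Telgarsky, 2020). Lemma 9 is the version needed here. Kothari and Livni (2019) study the expressive power of dot-product kernels on the cube through association schemes. The effect of a kernel's endpoint singularities on its function space is analyzed by Bietti and Bach (2021), and Theorem 3 uses this singularity at the scale of one cube edge.

**Threshold functions.** A Boolean function fails to be a halfspace exactly when the convex hulls of its two classes meet (Elgot, 1961). Witnesses with a bounded number of points do not always exist (Taylor and Zwicker, 1995). Our proof of Theorem 4 allows witnesses of any size and recombines their points in short blocks. The ordering and pigeonhole argument that finds these blocks is classical in the study of linear Diophantine equations (Lambert, 1987).

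## 2. The process and the results

We use the process of Mausberg (2026). The score is $f_t(x)=a_t^\top\mathrm{ReLU}(W_tx)$. The entries of $W_0\in\mathbb R^{m\times n}$ and $a_0\in\mathbb R^m$ are independent, with laws $N(0,1/n)$ and $N(0,1/m)$ respectively. Put $g(y,z)=y/(1+e^{yz})$. Given a target $h:X_n\to\{-1,1\}$ and independent samples $x_t\sim D$, the updates are
$$
\begin{aligned}
a_{t+1}&=a_t+\eta\,g(h(x_t),f_t(x_t))\,\mathrm{ReLU}(W_tx_t),\\
W_{t+1}&=W_t+\eta\,g(h(x_t),f_t(x_t))\,(a_t\odot\mathbf 1\{W_tx_t>0\})\,x_t^\top .
\end{aligned}\tag{2}
$$
The output is $\operatorname{sign}F$, where $F$ is the average of $f_t$ over $\lceil T/2\rceil\le t\le T$ and $\operatorname{sign}0=1$. Let $\mathcal E(h,D)$ be its error on a fresh point from $D$, averaged over initialization and samples. The learned class is
$$
\mathcal H_\varepsilon=\{h:\mathcal E(h,D)\le\varepsilon\text{ for every distribution }D\text{ on }X_n\}.
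$$

Write $B=\eta mT>0$ and $\gamma=\eta m$. For $M\ge1$, call the schedule $(m,T,\eta)$ **$M$-lazy** if
$$
m\ge Mn(1+B)^2,\qquad T\ge M(1+B)^2. \tag{3}
$$
Such schedules exist for every $B$, and they have $\gamma\le1$.

Define
$$
\omega(h)=\min\{\|w\|:\ \exists w_0\ \ \forall x\in X_n,\ \ h(x)(w_0+\langle w,x\rangle)\ge1\},
$$
with $\min\emptyset=\infty$. A coordinate is *relevant* if flipping it changes $h$ somewhere. Every relevant coordinate must have $|w_i|\ge1$, so there are at most $\omega(h)^2$ of them.

**Theorem 1 (Only halfspaces before time $n^{3/2}$)** *For every $\varepsilon\in(0,1/2)$ there are $c\in(0,1)$ and $C\ge1$ such that the following hold for $n\ge C$ and every $C$-lazy schedule.*

1. *If $B\le cn^{3/2}$, every $h\in\mathcal H_\varepsilon$ is a halfspace with $\omega(h)^2\le CB/n$.*
2. *If $B\ge C$, every halfspace with $\omega(h)^2\le cB/n$ belongs to $\mathcal H_\varepsilon$.*

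In particular, the first nonconstant targets appear at time $\Theta(n)$.

The dimension complexity $\mathrm{dc}(\mathcal H)$ is the least $d$ for which there are a map $\phi:X_n\to\mathbb R^d$ and vectors $v_h$ with $h(x)\langle v_h,\phi(x)\rangle>0$ for all $h\in\mathcal H$ and all $x$.

**Corollary 2 (Dimensions of the learned class)** *In the setting of Theorem 1, suppose $n/c\le B\le cn^{3/2}$. Then*
$$
\mathrm{dc}(\mathcal H_\varepsilon)=n+1,\qquad \mathrm{VC}(\mathcal H_\varepsilon)=\Theta\big((B/n)\log n\big),
$$
*with constants depending only on $\varepsilon$.*

The *threshold degree* of $h$ is the least degree of a polynomial $f$ with $hf>0$ on $X_n$.

**Theorem 3 (Higher degrees at time $n^{3/2}$)** *For every $\varepsilon\in(0,1/2)$ there is $C$ such that the following holds for $n\ge2$ and every $C$-lazy schedule. If $h^{-1}(1)$ is a union of $r\ge1$ antipodal pairs $\{z,-z\}$ and*
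$$
B\ge Cr\,(n\log 4r)^{3/2},
$$
*then $h\in\mathcal H_\varepsilon$. Consequently, if $1\le d<n$ and $B\ge C2^dd^{3/2}n^{3/2}$, then $\mathcal H_\varepsilon$ contains a target of threshold degree at least $d$.*

Already for $r=1$ the target is not a halfspace, since the origin lies in the convex hull of each class.

## 3. Proof outline

Let $\Phi(x)$ be the function $w\mapsto\mathrm{ReLU}(\langle w,x\rangle)$ in $\mathcal K=L^2(N(0,I_n/n))$. By Cho and Saul (2009), $\langle\Phi(x),\Phi(y)\rangle=k(\langle x,y\rangle/n)$, where
$$
k(t)=\frac t4+\frac{\sqrt{1-t^2}+t\arcsin t}{2\pi}. \tag{4}
$$
Under (3), the network follows population gradient descent on $m$ samples of these features.

Suppose that distributions $D_+$ and $D_-$ on the two classes have feature means much closer than $B^{-1/2}$. Mix them with slightly more weight on $D_+$. A positive constant is then nearly optimal among the scores within reach. The random initial score could still affect the signs. However, if the mixture lies in far fewer than $B$ small Hamming balls, there is enough time to remove most of it. The network then predicts $+1$ almost everywhere and fails. Learning therefore separates the feature means of all such local pairs (Lemma 10).

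We first apply this to $N$ edges, in distinct directions, along which $h$ changes sign. Their feature differences have squared norm at most $4/n$ and pairwise inner products at most $n^{-3/2}$. Hence
$$
\frac1B\lesssim\frac1{nN}+n^{-3/2}.
$$
For $B\le cn^{3/2}$, this leaves only $s=O(B/n)$ relevant coordinates.

We next average over the irrelevant coordinates. A small random sample of them approximates the average and keeps the pair local. Convex separation and a Fourier expansion then give a quadratic polynomial $f$ with $hf\ge1$. Its linear coefficients have norm $O(\sqrt{B/n})$, and its quadratic coefficients have norm $O(\sqrt B/n)$. The product of these bounds is $O(B/n^{3/2})$, which is the quantity that the next theorem needs to be small. The appendices contain complete proofs.

## 4. A rigidity theorem for quadratic thresholds

**Theorem 4 (Rigidity)** *Let $f(x)=w_0+\langle w,x\rangle+\frac12x^\top Qx$, where $Q$ is symmetric with zero diagonal, and suppose $|f|\ge1$ on $X_s$. If*
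$$
\Lambda\ge\max\{\|w\|,\sqrt s\},\qquad \Lambda\|Q\|_F\le\frac1{100},
$$
*then $h=\operatorname{sign}f$ is a halfspace on $X_s$, and $\omega(h)\le4\Lambda$.*

The hypotheses allow the quadratic part to reach order $\sqrt s$, so it cannot be absorbed in the margin. We show instead that $f\ge1/2$ on the whole convex hull of the positive vertices. The coordinates on which two positive vertices differ can be divided into short blocks, and exchanging any collection of blocks preserves positivity. A random exchange halves the covariance of a distribution on positive vertices, up to a small error. This controls the contribution of $Q$.

The constant $1/100$ cannot be replaced by an arbitrarily large one. For odd $t\ge15$ and $(x,y)\in X_t\times X_2$, put $\sigma=\sum_ix_i$ and
$$
h_t(x,y)=\operatorname{sign}(\sigma-\vartheta(y)),\qquad
\vartheta(y)=\begin{cases}t-3,&y=(1,1),\\0,&y_1\ne y_2,\\-t-1,&y=(-1,-1).\end{cases} \tag{5}
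$$
Lemma 17 shows that $h_t$ is not a halfspace, although it has a quadratic representation with $\Lambda=O(t)$ and $\|Q\|_F=O(1/t)$.

## 5. Juntas and other kernels

An *$s$-junta* is a target with at most $s$ relevant coordinates. The targets (5) interpolate between the time $n^2$ suggested by the spectrum and the time $n^{3/2}$.

**Proposition 5 (The first nonlinear junta)** *For every $\varepsilon\in(0,1/2)$ there are $c,C>0$ with the following property. Let $n\ge C$ and $2\le s\le n$, let the schedule be $C$-lazy, and put*
$$
B_s=\max\{n^2/s^2,\,n^{3/2}\}.
$$
*If $B\le cB_s$, every $s$-junta in $\mathcal H_\varepsilon$ is a halfspace. If $B\ge CB_s$, some $s$-junta in $\mathcal H_\varepsilon$ is not a halfspace.*

The geometric arguments use little about ReLU. For any feature map $\Phi$, the *margin* of $h$ is $\max_{\|u\|\le1}\min_xh(x)\langle u,\Phi(x)\rangle$.

**Proposition 6 (The largest margin of a non-halfspace)** *Fix $k(t)=\sum_{j\ge0}\kappa_jt^j$ on $[-1,1]$, with all $\kappa_j\ge0$ and $\kappa_0,\kappa_1,\kappa_2>0$. Suppose $k'$ is $\frac12$-Hölder on $[-1,1]$. As $n\to\infty$, the largest margin of a non-halfspace on $X_n$ in the kernel $k(\langle x,y\rangle/n)$ is $\Theta(n^{-3/4})$.*

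This covers (4), the quadratic kernel $(1+t)^2$, and the Gaussian kernel $e^{-\|x-y\|^2/(2n)}=e^{t-1}$.

## 6. Scope

All statements about SGD assume (3). At the threshold, this asks for width of order $n^4$ and a step count of order $n^3$. We do not determine what narrower networks or larger steps learn, and we do not claim that (3) is necessary. The constants depend on $\varepsilon$ and have not been optimized.

Theorem 1 restricts the targets that are learned under every marginal. It does not say that the trained predictor is linear, or that other targets fail under each particular marginal. Above time $n^{3/2}$ we give examples but no characterization. The proofs have not been machine-checked.

## References

D. Barzilai. A distribution-free separation between learned and fixed features. arXiv:2610.25335, 2026.

A. Bietti and F. Bach. Deep equals shallow for ReLU networks in kernel regimes. ICLR, 2021.

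Z. Chen, Y. Liang, and X. Wang. Distribution-free learning by ordinary SGD can require superpolynomial dimension in fixed features. arXiv:2612.26136, 2026.

Y. Cho and L. Saul. Kernel methods for deep learning. NeurIPS, 2009.

A. Daniely. SGD learns the conjugate kernel class of the network. NeurIPS, 2017.

A. Daniely, N. Linial, and S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. COLT, 2014.

C. Elgot. Truth functions realizable by single threshold organs. Symposium on Switching Circuit Theory and Logical Design, 1961.

V. Feldman, P. Kamath, and N. Srebro. Is the power of deep learning over linear models inherently distribution dependent? COLT open problem, 2026.

B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. Linearized two-layers neural networks in high dimension. Annals of Statistics, 2021.

W. Hu, L. Xiao, B. Adlam, and J. Pennington. The surprising simplicity of the early-time learning dynamics of neural networks. NeurIPS, 2020.

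Z. Ji and M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. ICLR, 2020.

P. Kothari and R. Livni. On the expressive power of kernel methods and the efficiency of kernel learning by association schemes. arXiv:1902.04782, 2019.

J.-L. Lambert. Une borne pour les générateurs des solutions entières positives d'une équation diophantienne linéaire. C. R. Acad. Sci. Paris, 1987.

N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.

Mausberg. Preprint on kernel correlation and dimension complexity for two-layer logistic SGD at bounded effective time, 2026.

M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

P. Nakkiran et al. SGD on neural networks learns functions of increasing complexity. NeurIPS, 2019.

A. Taylor and W. Zwicker. Simple games and magic squares. Journal of Combinatorial Theory A, 1995.

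G. Yang and H. Salman. A fine-grained spectral perspective on neural networks. arXiv:1907.10599, 2019.

## Appendix A. Comparison with population descent

Put $\psi(x)=m^{-1/2}\mathrm{ReLU}(W_0x)$ and $b_t=\sqrt m\,a_t$. Then $b_0\sim N(0,I_m)$ is independent of $W_0$. Each row of $W_0$ has law $N(0,I_n/n)$, so for any fixed real coefficients $c_x$,
$$
\mathbb E\Big\|\sum_xc_x\psi(x)\Big\|^2=\Big\|\sum_xc_x\Phi(x)\Big\|^2. \tag{6}
$$
Write $d_H$ for Hamming distance. Since ReLU is 1-Lipschitz,
$$
\|\Phi(x)\|\le1,\qquad\|\Phi(x)-\Phi(y)\|^2\le4d_H(x,y)/n. \tag{7}
$$

Let $\ell(z)=\log(1+e^{-z})$, and define
$$
L(v)=\mathbb E_D\,\ell(h(x)\langle v,\psi(x)\rangle),\qquad v_0=b_0,\qquad v_{t+1}=v_t-\gamma\nabla L(v_t).
$$
A bar denotes the average over $\lceil T/2\rceil\le t\le T$. Put $\widetilde F(x)=\langle\bar v,\psi(x)\rangle$, and let $\mathcal G$ be the event that $\|\psi(x)\|\le1$ for every $x$.

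**Lemma 7 (Score comparison)** *For every $\zeta>0$ there is $M$ such that, for every $M$-lazy schedule and all $h$ and $D$, with probability at least $1-\zeta$ both $\mathcal G$ and $\max_x|F(x)-\widetilde F(x)|\le\zeta$ hold.*

**Proof** Take $M\ge16$. For standard Gaussian $Z$,
$$
\mathbb Ee^{\mathrm{ReLU}(Z)^2/8}=\tfrac12(1+2/\sqrt3)<e^{3/40}.
$$
Markov's inequality and a union bound give $\Pr(\mathcal G^c)\le2^ne^{-m/20}\le2e^{-M/20}$. Chebyshev's inequality gives $\Pr(\|a_0\|>2)\le2/(9m)$. Assume from now on that $\mathcal G$ holds and $\|a_0\|\le2$.

Let $A=\max_{t\le T}\|a_t\|$. Summing (2) gives $\|W_t-W_0\|_F\le B\sqrt nA/m$, and then
$$
A\le2+B/\sqrt m+B^2nA/m^2\le2+\tfrac14+\tfrac14A.
$$
Thus $A\le3$. The features $m^{-1/2}\mathrm{ReLU}(W_tx)$ therefore stay within $3Bn/m^{3/2}$ of $\psi(x)$, and
$$
|f_t(x)-\langle b_t,\psi(x)\rangle|\le9Bn/m.
$$

Define $R_x(v)=v+\gamma g(h(x),\langle v,\psi(x)\rangle)\psi(x)$. We have $|g|\le1$ and $-1/4\le\partial_zg\le0$. The Jacobian of $R_x$ is thus symmetric with spectrum in $[3/4,1]$, so $R_x$ is nonexpansive. The preceding bounds give
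$$
\|b_{t+1}-R_{x_t}(b_t)\|\le\gamma\Big(\frac{9Bn}{4m}+\frac{3Bn}{m^{3/2}}\Big)\le\frac{6\gamma Bn}m.
$$
Let $u_0=b_0$ and $u_{t+1}=R_{x_t}(u_t)$. Then $\|b_t-u_t\|\le6B^2n/m$, and hence
$$
|f_t(x)-\langle u_t,\psi(x)\rangle|\le(9B+6B^2)n/m\le6/M.
$$

The map $\mathbb E_DR_x$ is nonexpansive and sends $v_t$ to $v_{t+1}$. Given the past, $u_{t+1}-\mathbb E_DR_x(u_t)$ has mean zero and second moment at most $\gamma^2$. By induction, conditionally on the initialization,
$$
\mathbb E\|u_t-v_t\|^2\le t\gamma^2\le B^2/T\le1/M.
$$
Jensen's inequality gives the same bound for $\bar u-\bar v$. Apply Markov's inequality and take $M$ large. ∎

**Lemma 8 (Descent)** *Suppose $\gamma\le1$. On $\mathcal G$, every $v^*\in\mathbb R^m$ satisfies*
$$
L(\bar v)\le L(v^*)+\|v^*-b_0\|^2/B.
$$
*Moreover, $\mathbb E[\mathbf 1_{\mathcal G}\|\bar v-b_0\|^2]\le2B$.*

**Proof** On $\mathcal G$ the function $L$ is convex with Hessian at most $I/4$. Therefore
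$$
L(v_{t+1})\le L(v_t)-\tfrac\gamma2\|\nabla L(v_t)\|^2\le L(v^*)+\frac{\|v_t-v^*\|^2-\|v_{t+1}-v^*\|^2}{2\gamma}.
$$
Summing and using that $L(v_t)$ decreases gives $L(v_t)\le L(v^*)+\|v^*-b_0\|^2/(2\gamma t)$. In the tail $2\gamma t\ge B$, so convexity proves the first claim.

The first inequality in the display and Cauchy–Schwarz give $\|v_t-b_0\|^2\le2BL(b_0)$. Since $\ell(z)\le\log2-z/2+z^2/8$, we have $\mathbb E_{b_0}L(b_0)<1$ on $\mathcal G$. ∎

For $f:X_n\to\mathbb R$, let $\|f\|_\Phi$ be the least norm of a vector $u$ with $f=\langle u,\Phi(\cdot)\rangle$, and let it be infinite if there is none.

**Lemma 9 (A sufficient time)** *For every $\varepsilon>0$ there is $C$ with the following property. If $hf\ge1$ on $X_n$, the schedule is $C$-lazy, and $B\ge C\|f\|_\Phi^2$, then $h\in\mathcal H_\varepsilon$.*

**Proof** Let $u$ represent $f$ with norm $R=\|f\|_\Phi$, and let $w_1,\dots,w_m$ be the rows of $W_0$. For $\lambda>0$ put $v^*=b_0+\lambda m^{-1/2}(u(w_j))_{j\le m}$. Then $\mathbb E\|v^*-b_0\|^2=\lambda^2R^2$, and
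$$
\langle v^*,\psi(x)\rangle=f_0(x)+\lambda f(x)+\lambda\xi(x),
$$
where $\xi(x)$ is the centered empirical mean of $u(w_j)\mathrm{ReLU}(\langle w_j,x\rangle)$.

With $K=m^{1/4}$, split $\mathrm{ReLU}(z)$ into $\min\{\mathrm{ReLU}(z),K\}$ and $(z-K)_+\le z^2/(4K)$. Use the variance for the first part and Cauchy–Schwarz for the second. Since $m\ge B^2$, this gives
$$
\mathbb E|\xi(x)|\le\frac{RK}{\sqrt m}+\frac{\sqrt3R}{2K}\le\frac{2R}{m^{1/4}}\le\frac2{\sqrt C}.
$$
The loss $\ell$ is decreasing, 1-Lipschitz, and at most $e^{-z}$. On $\mathcal G$, the score $f_0(x)$ is conditionally a centered Gaussian of variance at most one. Lemma 8 therefore gives
$$
\mathbb E[\mathbf 1_{\mathcal G}L(\bar v)]\le2e^{-\lambda}+2\lambda/\sqrt C+\lambda^2/C.
$$
On the event of Lemma 7 with $\zeta\le1$, a mistake at $x$ implies $h(x)\widetilde F(x)\le1$. Hence $\mathcal E(h,D)\le\zeta+\mathbb E[\mathbf 1_{\mathcal G}L(\bar v)]/\ell(1)$. Choose $\zeta$ small, then $\lambda$ large, then $C$ large. ∎

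## Appendix B. Local marginals

Let $D_+$ and $D_-$ be distributions on $h^{-1}(1)$ and $h^{-1}(-1)$. Call the pair *$(\delta,B)$-local* if there is a set $Z\subseteq X_n$ with $|Z|\le\delta B$ such that every point of either support is within Hamming distance $\delta n$ of $Z$. Call $h$ *$(\delta,B)$-separated* if every such pair satisfies
$$
\|\mathbb E_{D_+}\Phi-\mathbb E_{D_-}\Phi\|^2>\delta/B. \tag{8}
$$

**Lemma 10 (Learning separates local pairs)** *For every $\varepsilon\in(0,1/2)$ there are $\delta\in(0,1]$ and $M$ such that, under any $M$-lazy schedule, every $h\in\mathcal H_\varepsilon$ is $(\delta,B)$-separated.*

**Proof** Suppose a local pair violates (8). Put
$$
\theta=\tfrac12-\varepsilon,\qquad p=\tfrac12+\tfrac\theta2,\qquad\tau=\log\frac p{1-p}\in(0,\log3).
$$
Take $D=pD_++(1-p)D_-$. The vector $\mu=\mathbb E_{D_+}\psi-\mathbb E_{D_-}\psi$ has $\mathbb E\|\mu\|^2\le\delta/B$ by (6).

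Let $\beta(z)=\ell(z)-\ell(\tau)-\ell'(\tau)(z-\tau)$. Then $0\le\beta(z)\le(z-\tau)^2/8$, and $\beta(z)\ge\beta(\tau/2)>0$ for $z\le\tau/2$. The identities $\ell'(\tau)=p-1$ and $\ell(-z)=\ell(z)+z$ give
$$
L(v)=p\ell(\tau)+(1-p)\ell(-\tau)-p(1-p)\langle v,\mu\rangle+\mathbb E_D\beta(\langle v,\psi(x)\rangle).
$$
By Lemma 8, on $\mathcal G$ and for any $v^*$,
$$
\mathbb E_D\beta(\widetilde F)\le\frac18\mathbb E_D(\langle v^*,\psi(x)\rangle-\tau)^2+\frac{\|v^*-b_0\|^2}B+\frac14\|\mu\|\,\|\bar v-v^*\|. \tag{9}
$$

Let $\Pi$ be the orthogonal projection onto the span of $\psi(Z)$, and choose
$$
v^*=(I-\Pi)b_0+\tau\sqrt{2\pi/m}\;\mathbf 1.
$$
Since $1\le|Z|\le\delta B$,
$$
\mathbb E\|v^*-b_0\|^2\le2|Z|+4\pi\tau^2\le18\delta B.
$$
For a support point $x$ and a nearest $z\in Z$,
$$
\langle v^*,\psi(x)\rangle-\tau=\langle(I-\Pi)b_0,\psi(x)-\psi(z)\rangle+\tau\Big(\frac{\sqrt{2\pi}}m\sum_j\mathrm{ReLU}(\langle w_j,x\rangle)-1\Big).
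$$
The two terms are orthogonal because $b_0$ is centered and independent of $W_0$. The first has second moment at most $4\delta$, by (6) and (7). The second is centered and has variance at most $\pi\tau^2/m\le4/m$.

Take expectations in (9), using Cauchy–Schwarz and Lemma 8 for the last term. This gives
$$
\mathbb E[\mathbf 1_{\mathcal G}\mathbb E_D\beta(\widetilde F)]\le\frac{\delta+1/m}2+18\delta+\frac14\sqrt{\frac\delta B}\big(\sqrt{2B}+\sqrt{18\delta B}\big)\le20\sqrt\delta+\frac1m.
$$
Now apply Lemma 7 with $\zeta=\min\{\tau,\theta\}/8$. Over training and the test point,
$$
\Pr(F(x)\le0)\le\zeta+\frac{20\sqrt\delta+1/m}{\beta(\tau/2)}<\frac\theta2
$$
for $\delta$ small and $M$ large in terms of $\varepsilon$. The negative class has mass $1-p=\varepsilon+\theta/2$, so $\mathcal E(h,D)>\varepsilon$. ∎

There are no local pairs when $B<1/\delta$, so bounded times need a separate argument. For $B_0\le12$, the next lemma follows from Mausberg (2026, Corollary 4).

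**Lemma 11 (Bounded time)** *For every $\varepsilon\in(0,1/2)$ and $B_0>0$ there is $M$ such that, if $n\ge M$, $B\le B_0$, and the schedule is $M$-lazy, then every $h\in\mathcal H_\varepsilon$ is constant.*

**Proof** A nonconstant $h$ has adjacent points $x^\pm$ with $h(x^\pm)=\pm1$. Let $D$ be uniform on them. Write $\psi(x^\pm)=\psi_0\pm d$, and put $S_t=\langle v_t,\psi_0\rangle$ and $Y_t=\langle v_t,d\rangle$.

Since $|g(1,S+Y)+g(-1,S-Y)|\le|S|/2$, on $\mathcal G$ we have
$$
|S_{t+1}-S_t|\le\gamma(|S_t|/4+\|d\|),\qquad|Y_{t+1}-Y_t|\le\gamma\|d\|.
$$
If $e^{-B}|S_0|>B\|d\|$, induction shows that $S_t$ keeps its sign and $|S_t|\ge(1-\gamma/4)^t|S_0|-t\gamma\|d\|$. In all cases, therefore,
$$
|\bar S|\ge e^{-B}|S_0|-B\|d\|,\qquad|\bar Y|\le|Y_0|+B\|d\|.
$$

On the event of Lemma 7, classifying both points correctly requires $|\bar S|\le|\bar Y|+\zeta$. It thus requires
$$
|f_0(x^+)|=|S_0+Y_0|\le e^{B_0}\big(2|Y_0|+2B_0\|d\|+\zeta\big). \tag{10}
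$$
By (6) and (7), $\mathbb EY_0^2=\mathbb E\|d\|^2\le1/n$. So the right side of (10) tends to zero in probability as $n\to\infty$ and $\zeta\to0$.

Given $W_0$, the score $f_0(x^+)$ is a centered Gaussian with variance $\|\psi(x^+)\|^2$. By Chebyshev's inequality this variance is at least $1/4$, except with probability $20/m$. For small $\zeta$ and large $M$, both points are therefore correct with probability less than $1-2\varepsilon$. Hence $\mathcal E(h,D)>\varepsilon$. ∎

## Appendix C. Proof of the rigidity theorem

**Lemma 12 (A short balanced block)** *Let $(e_i)_{i\in U}$ be a nonempty finite family of reals with $1/2\le|e_i|\le\lambda$ and sum $\sigma$. If $|U|\ge8\lambda+2|\sigma|$, there is a nonempty $A\subseteq U$ with*
$$
\Big|\sum_{i\in A}e_i\Big|\le\frac12,\qquad|A|\le6\lambda,\qquad|A|\le10\max_{i\in A}|e_i|.
$$

**Proof** Start from zero. Add an unused positive term when the current sum is nonpositive, and an unused negative term otherwise. Stop when no term of the required sign remains. All partial sums lie in $(-\lambda,\lambda]$.

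The unused terms share a sign, and their sum has absolute value at most $|\sigma|+\lambda$. There are thus at most $2|\sigma|+2\lambda$ of them, so the walk takes at least $6\lambda\ge\lceil4\lambda\rceil$ steps. Among its first $\lceil4\lambda\rceil+1$ positions, two are within $1/2$ of each other. The terms between them form a set with the first two properties.

Replace this set by an inclusion-minimal nonempty subset $A$ with the first property, and let $\lambda_A=\max_{i\in A}|e_i|$. If $|A|\ge8\lambda_A+1$, the argument above applied to $A$ gives such a subset of size at most $6\lambda_A$. This contradicts minimality, so $|A|<8\lambda_A+1\le10\lambda_A$. ∎

Now let $f$ satisfy the hypotheses of Theorem 4. We may assume that $h$ is not constant. Setting an irrelevant coordinate to zero averages $f$ over that coordinate. This preserves $hf\ge1$ and the norm bounds, so we may also assume that every coordinate is relevant.

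On the solid cube $[-1,1]^s$,
$$
\|\nabla f-w\|\le\|Q\|_F\sqrt s\le1/100.
$$
Flipping coordinate $i$ at a vertex changes $f$ by $2|\partial_if|$ in absolute value. Relevance gives $|\partial_if|\ge1$ at some vertex, and therefore $|w_i|\ge99/100$. Reflect coordinates so that all $w_i$ are positive. Then throughout the solid cube,
$$
\tfrac12\le\partial_if\le2w_i,\qquad\|\nabla f\|\le\Lambda+\tfrac1{100}\le2\Lambda. \tag{11}
$$

Let $P=h^{-1}(1)$. Write $x^A$ for $x$ with the coordinates in $A$ flipped, and $x^i$ for $x^{\{i\}}$. Given a partition of the coordinates on which $x$ and $y$ differ, a *mixture* is a point obtained from $y$ by flipping a union of blocks. This notion is symmetric in $x$ and $y$.

**Lemma 13 (Exchangeable blocks)** *For all $x,y\in P$, the set $\Delta=\{i:x_i\ne y_i\}$ has a partition such that every mixture lies in $P$ and the blocks satisfy $\sum_A|A|^2\le(38\Lambda)^2$.*

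**Proof** We construct a partition whose blocks satisfy $|A|\le20\max_{i\in A}w_i$, apart from at most one block of size at most $32\Lambda$. The blocks are disjoint, so this gives
$$
\sum_A|A|^2\le400\|w\|^2+1024\Lambda^2\le(38\Lambda)^2.
$$
We use induction on $r=|\Delta|$. If $r\le32\Lambda$, take a single block, or none if $r=0$. Now let $r>32\Lambda$.

*Case 1: some $i\in\Delta$ has $x_i=1$ and $x^i\in P$, or the same holds for $y$.* By symmetry consider the first alternative. Apply induction to $x^i$ and $y$, and add the block $\{i\}$. The old mixtures have $i$-th coordinate $-1$. By (11), raising that coordinate keeps them in $P$.

*Case 2: there is no such coordinate.* If $x_i=1$ throughout $\Delta$, then $x^i\ge y$ coordinatewise for $i\in\Delta$, and Case 1 applies. The same holds with $x$ and $y$ exchanged. So each of $x$ and $y$ has a coordinate in $\Delta$ equal to $1$, and flipping it leaves $P$. By (11),
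$$
1\le f(x),f(y)\le-1+2(\Lambda+1/100)\le2\Lambda.
$$

Let $z=(x+y)/2$ and $e_i=x_i\,\partial_if(z)$ for $i\in\Delta$. As $f$ is quadratic, $f(x)-f(y)=2\sum_{i\in\Delta}e_i$. Thus $|\sum_{i\in\Delta}e_i|\le\Lambda$.

Put $\lambda=32\Lambda^2/r<\Lambda$ and $U=\{i\in\Delta:|e_i|\le\lambda\}$. Then
$$
\sum_{i\in\Delta\setminus U}|e_i|\le\frac{4\Lambda^2}\lambda=\frac r8.
$$
Every $|e_i|$ is at least $1/2$, so $|U|\ge3r/4$. The sum $\sigma$ over $U$ satisfies $|\sigma|\le\Lambda+r/8$, and hence
$$
8\lambda+2|\sigma|\le10\Lambda+r/4\le|U|.
$$
Lemma 12 provides a nonempty $A\subseteq U$ with $|\sum_Ae_i|\le1/2$, with $r|A|\le192\Lambda^2$, and with $|A|\le20\max_Aw_i$.

Let $u$ be any vertex that agrees with $y$ outside $\Delta\setminus A$. The midpoint $z'=(u+u^A)/2$ satisfies $\|z'-z\|\le\sqrt r$. Also
$$
f(u^A)-f(u)=\langle\nabla f(z'),u^A-u\rangle=2\sum_{i\in A}e_i+\langle Q(z'-z),u^A-u\rangle.
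$$
It follows that
$$
|f(u^A)-f(u)|\le1+2\|Q\|_F\sqrt{r|A|}\le1+\tfrac{28}{100}<2.
$$
Since $f$ avoids $(-1,1)$ on vertices, $u\in P$ if and only if $u^A\in P$.

Taking $u=x^A$ shows that $x^A\in P$. Apply induction to $x^A$ and $y$. Each resulting mixture is a vertex $u$ of the kind just considered, so we may add $A$ as a block. ∎

**Proof of Theorem 4** Fix $p\in\operatorname{conv}P$. Among distributions on $P$ with mean $p$, choose $\nu$ to minimize $\mathbb E_\nu f$. Put
$$
\Gamma=\mathbb E_\nu f-f(p)=\tfrac12\langle Q,\operatorname{Cov}\nu\rangle.
$$

Draw $x$ and $y$ independently from $\nu$, and take the partition of Lemma 13. Let $d_A$ equal $(x-y)/2$ on the block $A$ and zero elsewhere. With independent fair signs $\epsilon_A$, the point
$$
u=\frac{x+y}2+\sum_A\epsilon_Ad_A
$$
is a mixture. Its law is therefore supported on $P$ and has mean $p$.

The midpoint $(x+y)/2$ has covariance $\frac12\operatorname{Cov}\nu$. The matrices $d_Ad_A^\top$ have disjoint supports, so
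$$
\Big\|\sum_Ad_Ad_A^\top\Big\|_F=\Big(\sum_A|A|^2\Big)^{1/2}\le38\Lambda.
$$
Minimality of $\nu$ now gives
$$
\Gamma\le\mathbb Ef(u)-f(p)=\frac\Gamma2+\frac12\mathbb E\Big\langle Q,\sum_Ad_Ad_A^\top\Big\rangle\le\frac\Gamma2+\frac{19}{100}.
$$
Thus $\Gamma\le38/100$, and $f(p)\ge1-\Gamma\ge1/2$.

The same argument applied to $-f$ shows that $f\le-1/2$ on the convex hull of $h^{-1}(-1)$. Since $\|\nabla f\|\le2\Lambda$, the two hulls are at distance at least $1/(2\Lambda)$. The hyperplane bisecting a shortest segment between them separates the classes, at distance at least $1/(4\Lambda)$ from each. Hence $\omega(h)\le4\Lambda$. ∎

## Appendix D. Proofs of the main theorems

Besides (7), we need one estimate for the kernel:
$$
|\langle\Phi(x)-\Phi(x^i),\,\Phi(y)-\Phi(y^j)\rangle|\le n^{-3/2}\qquad(i\ne j). \tag{12}
$$
This inner product has the form $k(t)-k(t+\alpha)-k(t+\beta)+k(t+\alpha+\beta)$, with $|\alpha|=|\beta|=2/n$ and all arguments in $[-1,1]$. Its absolute value is at most
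$$
\frac2n\sup_{|t-t'|\le2/n}|k'(t)-k'(t')|. \tag{13}
$$
For the kernel (4), $k'(t)=1/4+\arcsin(t)/(2\pi)$. Thus (13) equals $\frac2{\pi n}\arcsin(n^{-1/2})\le n^{-3/2}$, which proves (12).

Lemmas 14–16 hold for every dot-product kernel that satisfies (7) and (12). In all three, $0<\delta\le1$, $B\ge2/\delta$, and $h$ is a nonconstant $(\delta,B)$-separated target.

**Lemma 14 (Few relevant coordinates)** *If $n\ge16/\delta^2$ and $B\le\delta n^{3/2}/2$, then $h$ has fewer than $8B/(\delta n)$ relevant coordinates.*

**Proof** Otherwise choose $N=\lceil8B/(\delta n)\rceil$ edges, in distinct directions, along which $h$ changes sign. Let $D_\pm$ be the laws of the positive and negative endpoints of a uniformly chosen one. Since $N\le\delta B/2+1\le\delta B$ and $\delta n\ge1$, this pair is local. By (7) and (12),
$$
\|\mathbb E_{D_+}\Phi-\mathbb E_{D_-}\Phi\|^2\le\frac4{nN}+n^{-3/2}\le\frac\delta B,
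$$
contradicting (8). ∎

Write $\chi_U(x)=\prod_{i\in U}x_i$.

**Lemma 15 (Averaging the other coordinates)** *Suppose $h$ depends only on its first $s\le\delta^2n/16$ coordinates, and put $R^2=32B/\delta$. There is $f=\sum_{U\subseteq[s]}\hat f(U)\chi_U$ with $hf\ge2$ such that, for $1\le j\le n$,*
$$
\sum_{|U|=j}\hat f(U)^2\le\frac{R^2}{\binom nj},\qquad\Big\|\sum_{|U|\ge j}\hat f(U)\chi_U\Big\|_\infty\le R\Big(\frac sn\Big)^{j/2}. \tag{14}
$$

**Proof** Write $x=(\xi,z)\in X_s\times X_{n-s}$, and let $\Phi_s(\xi)=\mathbb E_z\Phi(\xi,z)$ with $z$ uniform. For distributions $\nu_\pm$ on the two classes in $X_s$, put
$$
V(z)=\mathbb E_{\nu_+}\Phi(\xi,z)-\mathbb E_{\nu_-}\Phi(\xi,z).
$$
By (7), $\|V(z)\|^2\le4s/n$.

Draw $N=\lfloor\delta B\rfloor\ge\delta B/2$ independent uniform points $z_1,\dots,z_N$. The products of $\nu_\pm$ with their empirical law form a local pair, with centers $(\mathbf 1,z_i)$. Therefore
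$$
\frac\delta B<\mathbb E\Big\|\frac1N\sum_iV(z_i)\Big\|^2\le\|\mathbb E_zV\|^2+\frac{4s}{nN}\le\|\mathbb E_zV\|^2+\frac\delta{2B}.
$$
This holds for all $\nu_\pm$. So the convex hulls of the images of the two classes under $\Phi_s$ are at distance at least $\sqrt{\delta/(2B)}=4/R$. Bisecting a shortest segment between them gives $f=b+\langle u,\Phi_s(\cdot)\rangle$ with $b\in\mathbb R$, $\|u\|\le R$, and $hf\ge2$.

For $U\subseteq[n]$ let $\hat\Phi(U)=\mathbb E_x\chi_U(x)\Phi(x)$, with $x$ uniform. The kernel depends only on $x\odot y$, so these vectors are orthogonal. By permutation invariance, $\|\hat\Phi(U)\|^2=\lambda_{|U|}$ depends only on $|U|$. Parseval's identity gives $\sum_i\binom ni\lambda_i\le1$.

For nonempty $U\subseteq[s]$ we have $\hat f(U)=\langle u,\hat\Phi(U)\rangle$. Bessel's inequality proves the first bound in (14). For the second, Cauchy–Schwarz bounds the left side by $R\big(\sum_{i\ge j}\binom si\lambda_i\big)^{1/2}$, and $\binom si\le(s/n)^i\binom ni$. ∎

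**Lemma 16 (Separation forces a halfspace)** *If $n\ge16/\delta^4$ and $B\le10^{-4}\delta n^{3/2}$, then $\omega(h)^2\le512B/(\delta n)$.*

**Proof** Put $R^2=32B/\delta$, $\Lambda=R/\sqrt n$, and $\rho=R^2/n^{3/2}\le0.0032$. By Lemma 14, the number $s$ of relevant coordinates satisfies
$$
s\le\Lambda^2/4=\rho\sqrt n/4\le\delta^2n/16.
$$
Take $f$ from Lemma 15. Its terms of degree at least three contribute at most $R(s/n)^{3/2}\le\rho^2/8\le1$ at each point.

Deleting them leaves a polynomial $w_0+\langle w,x\rangle+\frac12x^\top Qx$ that represents $h$ with margin one. By (14), $\|w\|\le\Lambda$ and $\|Q\|_F^2\le2R^2/\binom n2\le9R^2/n^2$. Hence $\Lambda\|Q\|_F\le3\rho<1/100$. Theorem 4 gives $\omega(h)^2\le16\Lambda^2=512B/(\delta n)$. ∎

For the upper bounds, expand $k(t)=\sum_j\kappa_jt^j$. In (4) we have $\kappa_0=1/(2\pi)$ and $\kappa_1=1/4$. From $k''(t)=1/(2\pi\sqrt{1-t^2})$, the other odd coefficients vanish and
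$$
\kappa_{2i+2}=\frac{\binom{2i}i4^{-i}}{2\pi(2i+1)(2i+2)}=\Theta\big((i+1)^{-5/2}\big). \tag{15}
$$
The map $\Psi(x)=\big(\sqrt{\kappa_j}\,(x/\sqrt n)^{\otimes j}\big)_{j\ge0}$ has the same Gram matrix as $\Phi$, so it defines the same norm on functions. Its first three components give
$$
\|1\|_\Phi\le\kappa_0^{-1/2},\qquad\|\langle w,x\rangle\|_\Phi\le\sqrt{n/\kappa_1}\,\|w\|,\qquad\|x^\top Qx\|_\Phi\le n\kappa_2^{-1/2}\|Q\|_F. \tag{16}
$$

**Proof of Theorem 1** Take $\delta$ from Lemma 10. Constant targets have $\omega(h)=0$. For nonconstant targets, part 1 follows from Lemma 11 if $B<2/\delta$, and from Lemmas 10 and 16 otherwise.

For part 2, let $w_0+\langle w,x\rangle$ attain $\omega(h)$. If $h$ is not constant, then $|w_0|\le\|w\|_1\le\sqrt n\,\omega(h)$. By (16), this affine function has norm at most $5\sqrt n\,\omega(h)$. A constant target has norm at most $\sqrt{2\pi}$. Lemma 9 applies in both cases when $c$ is small and $C$ is large. ∎

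**Proof of Corollary 2** By Theorem 1, the map $x\mapsto(1,x)$ represents $\mathcal H_\varepsilon$. The class also contains $1,x_1,\dots,x_n$. Let $v_0,\dots,v_n$ represent these targets under some map $\phi$, and suppose $\sum_ic_iv_i=0$ is a nontrivial relation with $c_0\ge0$. At a vertex with $c_ix_i\ge0$ for all $i\ge1$, we get $\sum_ic_i\langle v_i,\phi(x)\rangle>0$, a contradiction. Thus $\mathrm{dc}(\mathcal H_\varepsilon)=n+1$.

Every learned target is a halfspace on at most $s=\min\{n,\lfloor CB/n\rfloor\}$ coordinates. By the Sauer–Shelah lemma, the class has at most $n^s(N+1)^{s+1}$ restrictions to any $N$ points. Shattering therefore requires $N=O(s\log n)$.

For the lower bound we follow Littlestone (1988). Put $s'=\lfloor cB/n\rfloor\in[1,\sqrt n]$. A disjunction of $s'$ coordinates has $\omega^2\le s'$ and is therefore learned. Take $s'$ disjoint groups of $2^q$ coordinates, where $q=\lfloor\log_2(n/s')\rfloor$. For each group choose $q$ points that equal $-1$ outside it and on which its coordinates realize all $2^q$ labelings. Disjunctions with one coordinate from each group shatter these $s'q=\Omega((B/n)\log n)$ points. ∎

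**Proof of Theorem 3** Let $J=\lceil n\log4r\rceil\ge2$ and $\alpha=\sum_{j\ge J}\kappa_j$. By (15), $1/\alpha=O(J^{3/2})$. For $z\in X_n$, let $u_z$ be $\Psi(z)/\alpha$ with its components of degree below $J$ set to zero. Then
$$
p_z(x):=\langle u_z,\Psi(x)\rangle=\frac1\alpha\sum_{j\ge J}\kappa_j\Big(\frac{\langle x,z\rangle}n\Big)^j.
$$
Only even powers occur. Hence $p_z(\pm z)=1$, and at every other vertex
$$
0\le p_z(x)\le(1-2/n)^J\le\frac1{4r}.
$$

Choose representatives $z_1,\dots,z_r$ of the positive pairs, and put $f=4\sum_ip_{z_i}-2$. Then $hf\ge1$. Since $\langle u_z,u_{z'}\rangle=p_z(z')/\alpha$, we have $\|\sum_iu_{z_i}\|^2\le5r/(4\alpha)$. Thus $\|f\|_\Phi^2=O(rJ^{3/2})$, and Lemma 9 proves the first claim.

For the second, take the $r=2^{d-1}$ pairs $\pm(\xi,1,\dots,1)$ with $\xi\in X_d$ and $\prod_i\xi_i=1$. On the subcube $\{(\xi,1,\dots,1)\}$ the target is the parity of $d$ bits, which has threshold degree $d$ (Minsky and Papert, 1969). Finally, $r(\log4r)^{3/2}\le2^dd^{3/2}$. ∎

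## Appendix E. Proofs for juntas and other kernels

**Lemma 17 (A weakly curved non-halfspace)** *The target $h_t$ in (5) is not a halfspace. There is a quadratic $f$ with $h_tf\ge1$ whose linear and quadratic coefficients have norms $O(t)$ and $O(1/t)$. Viewed on $X_n$ with $n\ge t+2$, it satisfies*
$$
\|f\|_\Phi^2=O(nt^2+n^2/t^2)
$$
*for any fixed kernel with nonnegative coefficients and $\kappa_0,\kappa_1,\kappa_2>0$.*

**Proof** Averaging an affine representation over permutations of $x$ would give one that is affine in $(\sigma,y_1,y_2)$. The triples $(t-2,1,1)$ and $(-t,-1,-1)$ are positive, while $(-1,1,-1)$ and $(-1,-1,1)$ are negative. The two pairs have the same sum, so there is no such representation.

Put $\alpha=4/((t-3)^2+(t+1)^2)$ and $\varphi(z)=z+\alpha z^2$. Then $\varphi(-t-1)=-\varphi(t-3)$, and so
$$
f(x,y):=2\varphi(\sigma)-\varphi(t-3)(y_1+y_2)=2\big(\varphi(\sigma)-\varphi(\vartheta(y))\big).
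$$
For $z\ge-t-1$ we have $\varphi'(z)\ge1-8/(t+1)\ge1/2$. Since $\sigma$ is odd and $\vartheta(y)$ is even, $h_tf\ge|\sigma-\vartheta(y)|\ge1$.

The linear coefficients of $f$ have norm $O(t)$. Its quadratic part $2\alpha\sigma^2$ has a matrix of Frobenius norm $2\alpha t=O(1/t)$. The last claim follows from (16). ∎

**Proof of Proposition 5** Let $c_1$ be the constant $c$ of Theorem 1, take $\delta$ from Lemma 10, and put $c=\min\{c_1,\delta/32\}$. Suppose $B\le cB_s$. If $B\le c_1n^{3/2}$, Theorem 1 applies.

Otherwise $s<n^{1/4}$ and $B\le cn^2/s^2$. For large $n$, Lemmas 10 and 15 then apply to every nonconstant $s$-junta in $\mathcal H_\varepsilon$. By (14), the terms of degree at least two contribute at most $Rs/n\le\sqrt{32c/\delta}\le1$. The affine part therefore represents the target.

Conversely, if $s\le16$, take the target $x_1x_2$. By (16), its squared norm is $O(n^2)=O(B_s)$. If $s\ge17$ and $n\ge15^4$, let $t$ be the largest odd integer at most $\min\{s-2,n^{1/4}\}$. Then $h_t$ is an $s$-junta, and $nt^2+n^2/t^2=O(B_s)$. Lemmas 17 and 9 finish the proof. ∎

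**Proof of Proposition 6** We have $\|\Phi(x)-\Phi(y)\|^2\le4\max|k'|\,d_H(x,y)/n$, and the Hölder condition makes (13) of order at most $n^{-3/2}$. After multiplying $k$ by a positive constant, we may therefore assume (7) and (12).

Suppose a nonconstant $h$ has margin at least $100n^{-3/4}$. Then any two distributions on its opposite classes have feature means at distance at least $200n^{-3/4}$. So $h$ is $(1,B)$-separated with $B=10^{-4}n^{3/2}$, and for large $n$ Lemma 16 shows that it is a halfspace.

In the other direction, take an odd $t$ of order $n^{1/4}$ in Lemma 17. The non-halfspace $h_t$ then has margin at least $1/\|f\|_\Phi=\Omega(n^{-3/4})$. ∎
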